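# VACUUM WITHOUT SHOCK WAVES IN THE VECTOR BURGERS EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of the vector Burgers equation are transported along straight lines. We ask what part of space these lines cover when no two of them meet during an open time interval, or an interval $[0,T)$, and no growth condition is imposed on the initial data. For continuous data in the plane we give a complete answer. A moving region which is initially the whole plane occurs if and only if its time slices are open and convex, it is a union of uniform motions, and its outer normals satisfy a one-way turning inequality. Every such region is realized by real-analytic data. As a consequence, in every dimension $n\ge2$, the instants at which a vacuum is present can form any $F_\sigma$ set of nonzero times. For shock-free planar data $\varphi$ of class $C^1$, there is no vacuum at time $t$ if $\liminf_{|x|\to\infty}t\operatorname{div}\varphi>-2$, and this constant is sharp. For shock-free $C^1$ data in $\mathbb R^n$, the covered region has finite volume at no more than $\lfloor n/2\rfloor$ instants, and this bound is attained.

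**Key words.** Burgers' equation, well-posedness, global inverse function theorems, foliations by lines, monotone operators.

**AMS subject classifications.** Primary: 35L60, 26B10. Secondary: 35B44, 47H05, 52A10.

## 1. Introduction

Consider a continuous map $\varphi:\mathbb R^n\to\mathbb R^n$ and the initial value problem

$$\frac{\partial u}{\partial t}+(u\cdot\nabla)u=0,\qquad u(0,x)=\varphi(x). \tag{1.1}$$

It describes a cloud of free particles, in which the particle starting at $x$ is found at time $t$ at the point

$$f_t(x)=x+t\varphi(x).$$

To determine $u(t,y)$ one must therefore solve

$$f_t(x)=y. \tag{1.2}$$

Nonuniqueness in (1.2) is a collision, or shock wave. Nonexistence is a vacuum.

Byrnes and Lindquist [5, Example 2.2] use this equation, with time reversed, to illustrate their theme that uniqueness often implies existence. Their tool is that a continuous, injective and *proper* map $\mathbb R^n\to\mathbb R^n$ is a homeomorphism [5, Lemma 2.3]. They verify properness for gradient data which are bounded or satisfy $\langle\varphi(x),x\rangle\ge0$.

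The absence of shock waves, however, gives uniqueness for a whole interval of times, and one may hope that this makes properness automatic. Throughout, $I$ denotes either an open interval containing $0$ or an interval $[0,T)$ with $0<T\le\infty$. Thus every nonzero $t\in I$ is an interior point of $I$.

**Definition 1.1.** A continuous datum $\varphi$ is *shock-free* on $I$ if $f_t$ is injective for every $t\in I$. It is *regular* on $I$ if, in addition, it is $C^1$ and $\det Df_t>0$ everywhere for every $t\in I$. We write

$$\Omega_t=f_t(\mathbb R^n),\qquad \Omega=\{(t,y)\mid t\in I,\ y\in\Omega_t\},$$

and call $\mathbb R^n\smallsetminus\Omega_t$ the *vacuum* at time $t$.

For shock-free data, $u(t,y)=\varphi(f_t^{-1}(y))$ is defined on $\Omega$, and for regular data it is a classical solution there. As we shall see, $|u|$ tends to infinity at the boundary of the vacuum, so the solution cannot be continued across it. Our question is the following. *Can a shock-free cloud which initially fills space open a vacuum, and if so, which regions $\Omega$ occur?*

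For a regular gradient datum there is no vacuum. Indeed, the matrices $Df_s$ are then symmetric and nonsingular for all $s\in I$, and hence positive definite. Given $t\neq0$, choose $s\in I$ with $0<t/s<1$. Then $f_t=(1-t/s)\,\mathrm{id}+(t/s)f_s$ is strongly monotone, and therefore proper. Rotation changes this conclusion.

**Example 1.2.** (*Collapse of the plane into a disc.*) On $\mathbb R^2=\mathbb C$, let

$$\varphi(z)=-z+iz\sqrt{\frac{1-e^{-r}}{r}},\qquad r=|z|^2 .$$

This datum is real-analytic, has bounded derivative, and satisfies $\operatorname{div}\varphi=-2$. The map $f_t$ commutes with rotations, and

$$|f_t(z)|^2=(1-t)^2r+t^2(1-e^{-r}).$$

The derivative of the right member with respect to $r$ is positive and equals $\det Df_t$. Hence $\varphi$ is regular on $\mathbb R$. We have $\Omega_t=\mathbb C$ for $t\ne1$, but $\Omega_1$ is the open unit disc.

The breakdown of solutions to (1.1) is usually studied through the zeros of $\det Df_t$; see, e.g., [14, 15, 17]. The breakdown in Example 1.2 is not detected by that test. To our knowledge, the regions $\Omega$ which arise in this way have not been described before.

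In Section 2 we state our main theorem, which characterizes these regions for $n=2$, and prove that its conditions are necessary. Sufficiency is proved in Section 3 by a construction which works in every even dimension. In Section 4 we give a sharp condition on the divergence of planar $C^1$ data under which uniqueness does imply existence. In Section 5 we determine how many times a shock-free $C^1$ cloud in $\mathbb R^n$ can have finite volume, and in which dimensions it can become bounded. We do not obtain a full classification for $n\ge3$.

## 2. The planar problem

Given sets $\Omega_t\subset\mathbb R^n$, define their support functions and their cones of outer normals by

$$h_t(\nu)=\sup_{y\in\Omega_t}\langle\nu,y\rangle,\qquad B_t=\{\nu\in\mathbb R^n\mid h_t(\nu)<\infty\}.$$

**Theorem 2.1.** *Let $(\Omega_t)_{t\in I}$ be a family of subsets of $\mathbb R^2$. There is a continuous datum, shock-free on $I$, with $f_t(\mathbb R^2)=\Omega_t$ for all $t\in I$ if and only if*

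(i) *each $\Omega_t$ is open and convex, and $\Omega_0$ is the whole space;*

(ii) *for each $s\in I$ and $y\in\Omega_s$ there is a vector $v$ such that $y+(t-s)v\in\Omega_t$ for all $t\in I$;*

(iii) *the numbers*
$$(t'-t)\det(\nu,\nu'),\qquad t,t'\in I,\quad \nu\in B_t,\quad \nu'\in B_{t'},$$
*are either all nonnegative or all nonpositive.*

*In this case, the datum can be chosen real-analytic and regular on $I$.*

The lines in (ii) are allowed to cross and need not depend continuously on $y$. Condition (iii) says that a later normal is obtained from an earlier one by a rotation through at most a half turn, always in the same direction.

Condition (iii) does not follow from the others. For instance, let $K$ consist of all $(x,v)$ such that $x+v$ and $x+2v$ lie in the open negative quadrant. The sets $\{x+tv\mid (x,v)\in K\}$, $t\in\mathbb R$, satisfy (i) and (ii), but both coordinate vectors belong to $B_1\cap B_2$.

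**Example 2.2.** (*Rotating half-planes.*) Let $h:I\to(0,\infty]$ be any lower semicontinuous function with $h(0)=\infty$, and set

$$\Omega_t=\{y\mid y_1+ty_2<h(t)\}.$$

Conditions (i) and (iii) are immediate. Given $y\in\Omega_s$, take $v=(Ls-y_2,-L)$. Then

$$\langle(1,t),\,y+(t-s)v\rangle=y_1+sy_2-L(t-s)^2 .$$

For large $L$ this is less than $h(t)$ on all of $I$, near $s$ by semicontinuity and elsewhere because $h>0$. Hence (ii) holds, and the family is realized by a real-analytic regular datum.

The proof of necessity rests on two lemmas, which hold in every dimension.

**Lemma 2.3.** *Let $\varphi$ be shock-free on $I$.*

(a) *If $U$ is a bounded open set containing $x_0$, then $\deg(f_t,U,f_t(x_0))=1$ for all $t\in I$.*

(b) *The set $\Omega$ is open in $I\times\mathbb R^n$, and $u$ is continuous on $\Omega$.*

(c) *If $y_k\in\Omega_t$ tends to a point of $\partial\Omega_t$, then $|u(t,y_k)|\to\infty$.*

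*Proof.* The homotopy $f_s-f_s(x_0)$, with $s$ between $0$ and $t$, has no zero on $\partial U$. This proves (a). By stability of the degree, $y\in f_s(U)$ for all $(s,y)$ near $(t,f_t(x_0))$. Since $U$ may be taken arbitrarily small, (b) follows. In (c) we have $t\neq0$, and the limit point is not in $\Omega_t$. Hence $x_k=f_t^{-1}(y_k)$ has no convergent subsequence, while $u(t,y_k)=(y_k-x_k)/t$. □

**Lemma 2.4.** *Let $\varphi$ be shock-free on $I$, and let $y\in\partial\Omega_t$. Then there is a unit vector $\tau$ such that the line $y+\mathbb R\tau$ does not meet $\Omega_t$, and*

$$(t'-t)\langle\tau,\nu'\rangle\le0\quad\text{for all } t'\in I,\ \nu'\in B_{t'}. \tag{2.1}$$

*Proof.* Choose $y_k=f_t(x_k)\to y$ and set $v_k=\varphi(x_k)$. Then $|v_k|\to\infty$, and we may assume that $v_k/|v_k|\to\tau$. Fix $\rho\in\mathbb R$. For large $k$, the points

$$\bigl(t+\rho/|v_k|,\ y_k+\rho v_k/|v_k|\bigr)$$

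belong to $\Omega$, and $u$ takes the value $v_k$ there. They converge to $(t,y+\rho\tau)$, which therefore cannot lie in $\Omega$, by Lemma 2.3(b). To obtain (2.1), divide the inequality $\langle\nu',y_k+(t'-t)v_k\rangle\le h_{t'}(\nu')$ by $|v_k|$ and pass to the limit. □

In particular, there is never a vacuum when $n=1$.

*Proof of necessity in Theorem 2.1.* Condition (ii) holds with $v=u(s,y)$. By Lemma 2.4, the connected open set $\Omega_t$ lies, for each $y\in\partial\Omega_t$, in an open half-plane $H_y$ bounded by $y+\mathbb R\tau$. The intersection of these half-planes is convex, contains $\Omega_t$, and contains no point of $\partial\Omega_t$. It therefore equals $\Omega_t$, which proves (i).

The cone $B_t$ is contained in the closed convex cone generated by the outer unit normals of the $H_y$. Otherwise, separation would give a vector $d$ having nonpositive inner product with all these normals and positive inner product with some $\nu\in B_t$. Then $\Omega_t+\mathbb R_+d\subset\Omega_t$, contradicting $h_t(\nu)<\infty$. By bilinearity, it thus suffices to prove (iii) for the normals of the $H_y$.

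To each such half-plane attach the triple $a=(t_a,\nu_a,\sigma_a)$, where $t_a$ is its time, $\nu_a$ is its outer unit normal, and $\sigma_a=\det(\nu_a,\tau)=\pm1$. The expression

$$\Delta(a,b)=(t_b-t_a)\det(\nu_a,\nu_b)$$

is symmetric in $a$ and $b$, and (2.1) reads $\sigma_a\Delta(a,b)\le0$. Consequently,

$$\Delta(a,b)\neq0\quad\Longrightarrow\quad\sigma_a=\sigma_b=-\operatorname{sgn}\Delta(a,b). \tag{2.2}$$

Suppose that $\Delta(a,b)>0>\Delta(c,d)$. By (2.2), $\Delta$ vanishes on the four pairs formed by one of $a,b$ and one of $c,d$. Each of these pairs therefore has equal times or parallel normals, whereas the pairs $a,b$ and $c,d$ have neither. After interchanging $c$ and $d$ if necessary, we must have

$$t_c=t_a,\quad\nu_c=\alpha\nu_b,\qquad t_d=t_b,\quad\nu_d=\beta\nu_a,$$

with $\alpha,\beta\in\{1,-1\}$. Since $\Delta(c,d)=-\alpha\beta\Delta(a,b)$, we get $\alpha=\beta$. It follows that the two independent linear functionals $\langle\nu_a,\cdot\rangle$ and $\langle\nu_c,\cdot\rangle$ are bounded above on the images of both $f_{t_a}$ and $\alpha f_{t_b}$.

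For small $\epsilon>0$, the time $s=(1-\alpha\epsilon)t_a+\alpha\epsilon t_b$ lies in $I$, and

$$f_s=(1-\alpha\epsilon)f_{t_a}+\epsilon\,(\alpha f_{t_b})$$

is a combination of these two maps with positive coefficients. If $f_s(x)$ stays bounded, then both functionals are also bounded below on each term. Hence $f_{t_a}(x)$ and $f_{t_b}(x)$ stay bounded, and so does $x$. Thus $f_s$ is proper, and by [5, Lemma 2.3] it is surjective. This is impossible, since $\langle\nu_a,f_s\rangle$ is bounded above. □

Sufficiency is the case $n=2$ of Theorem 3.1 below. We first record two consequences.

**Corollary 2.5.** *Let $n\geq2$ and $E\subset I$. There is a datum, shock-free on $I$, for which $E=\{t\in I\mid\Omega_t\neq\mathbb R^n\}$ if and only if $E$ is an $F_\sigma$ set not containing $0$. The datum can be chosen real-analytic and regular.*

*Proof.* By Lemma 2.3(b), the complement of $\Omega$ in $I\times\mathbb R^n$ is $\sigma$-compact, and so is its projection to $I$. Conversely, write $E$ as a union of compact sets $E_1\subset E_2\subset\cdots$. Apply Example 2.2 with $h(t)=\min\{k\mid t\in E_k\}$ on $E$ and $h=\infty$ elsewhere, and adjoin $n-2$ coordinates with zero velocity. □

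For example, there is a real-analytic planar datum whose characteristics never meet or focus, and whose solution blows up along a line at each nonzero rational time while being defined on the whole plane at each irrational time.

**Corollary 2.6.** *If $n=2$ and $\varphi$ is shock-free on $I$, then $\Omega_t$ is the plane or a half-plane for all but countably many $t\in I$.*

*Proof.* At any other time, $B_t$ is a line or has nonempty interior. By (iii), the interiors of the cones $B_t$ are pairwise disjoint, so only countably many are nonempty. If $B_t$ and $B_{t'}$ were lines with $t\neq t'$, then by (iii) they would be the same line $\mathbb R\nu$. Then $\langle\nu,f_t(x)\rangle$ and $\langle\nu,f_{t'}(x)\rangle$, and hence $\langle\nu,x\rangle$, would be bounded on $\mathbb R^2$, which is absurd. □

Earlier work on images of planar maps concerns one map at a time. Efimov [6] derived convexity of the image from differential inequalities. Gutierrez and Nguyen Van Chau [11] derived it from a condition on real eigenvalues, so for regular data the convexity in (i) is already known. Perelman listed the convex domains which admit an orientation-reversing gradient diffeomorphism onto the plane; see [1, Theorem 3].

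The closest relative of (iii) that we know is Harrison's lemma [12, Lemma 13] on the monotone turning of fibers in a fibration of all of $\mathbb R^3$ by lines. There the fibered set is given. In Theorem 2.1 it is the unknown, and all its time slices are prescribed simultaneously.

## 3. A monotone approach to the realization problem

Let $n$ be even, and let $J$ be an orthogonal matrix with $J^2=-1$. In the plane, $J$ is one of the two quarter turns, so that $\langle J\nu,\nu'\rangle=\pm\det(\nu,\nu')$. The next theorem therefore completes the proof of Theorem 2.1.

**Theorem 3.1.** *Suppose that $n$ is even, that the sets $\Omega_t\subset\mathbb R^n$, $t\in I$, satisfy conditions* (i) *and* (ii) *of Theorem 2.1, and that*

$$(t'-t)\langle J\nu,\nu'\rangle\le0\quad\text{for all } t,t'\in I,\ \nu\in B_t,\ \nu'\in B_{t'}. \tag{3.1}$$

*Then there is a real-analytic datum, regular on $I$, with $f_t(\mathbb R^n)=\Omega_t$ for all $t\in I$.*

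We shall construct the graph of $\varphi$ in the phase space of points $X=(x,v)$. Set

$$\pi_tX=x+tv,\qquad q(X)=\langle Jx,v\rangle,\qquad [X,X']=\langle Jx,v'\rangle+\langle Jx',v\rangle,$$

so that $q(X+X')=q(X)+[X,X']+q(X')$. In the linear coordinates

$$z=\tfrac12(Jx+v),\qquad w=\tfrac12(Jx-v)$$

we have $q=|z|^2-|w|^2$. We look for the graph in the form $w=g(z)$, with $g$ a $1$-Lipschitz map. The tool is the Kirszbraun–Valentine Theorem [18]: a $1$-Lipschitz map from a subset of a Hilbert space into $\mathbb R^n$ has a $1$-Lipschitz extension to the whole Hilbert space.

*Proof of Theorem 3.1.* Let

$$K=\{Y\in\mathbb R^{2n}\mid \pi_tY\in\Omega_t\text{ for all }t\in I\}.$$

By (i) and (ii), $K$ is nonempty and $\pi_tK=\Omega_t$ for every $t\in I$.

*Step 1: An extension problem.* For $t\in I$ and $\nu\in B_t$, put $\xi=\xi(t,\nu)=(-tJ\nu,J\nu)$. If $\xi'=\xi(t',\nu')$ is another such vector, direct computation and (3.1) give

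$$q(\xi)=0,\qquad [X,\xi]=\langle\nu,\pi_tX\rangle,\qquad [\xi,\xi']=(t'-t)\langle J\nu,\nu'\rangle\le0. \tag{3.2}$$

Let $\mathcal A$ be the set of all triples $a=(Y,t,\nu)$ with $Y\in K$, $t\in I$ and $\nu\in B_t$. Define

$$X_a=Y+\xi(t,\nu),\qquad c_a=1+|Y|^2+h_t(\nu)-\langle\nu,\pi_tY\rangle\ge1 .$$

For $a'=(Y',t',\nu')$ we have

$$q(X_a-X_{a'})=q(Y-Y')+[Y-Y',\xi]+[Y'-Y,\xi']-[\xi,\xi'].$$

The first term is at least $-|Y|^2-|Y'|^2$. The second is at least $\langle\nu,\pi_tY\rangle-h_t(\nu)$, because $\pi_tY'\in\Omega_t$, and the third is bounded in the same way. Together with (3.2), this gives $q(X_a-X_{a'})\ge-c_a-c_{a'}$. In terms of the coordinates $(z_a,w_a)$ of $X_a$,

$$|w_a-w_{a'}|^2\le|z_a-z_{a'}|^2+c_a+c_{a'}.$$

Let $(e_a)$ be the standard basis of $\ell^2(\mathcal A)$. The last inequality says that the map $(z_a,\sqrt{c_a}\,e_a)\mapsto w_a$ is $1$-Lipschitz on a subset of $\mathbb R^n\oplus\ell^2(\mathcal A)$. Extend it, and restrict the extension to $\mathbb R^n\oplus\{0\}$. We obtain a $1$-Lipschitz map $g_0:\mathbb R^n\to\mathbb R^n$ with

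$$|g_0(z)-w_a|^2\le|z-z_a|^2+c_a\quad\text{for all } z\in\mathbb R^n,\ a\in\mathcal A.$$

Let $X_0(z)$ be the point with coordinates $(z,g_0(z))$. Then $q(X_0(z)-X_a)+c_a\geq0$, which by (3.2) is the same as

$$\langle\nu,\pi_tX_0(z)\rangle-h_t(\nu)\le q(X_0(z)-Y)+1+|Y|^2 .$$

The left member is positively homogeneous in $\nu\in B_t$, and the right member does not involve $\nu$. Hence the left member is nonpositive and the right member is nonnegative. Since $\Omega_t$ is convex, this means that

$$\pi_tX_0(z)\in\overline{\Omega}_t,\qquad q(X_0(z)-Y)\ge-1-|Y|^2\quad\text{for } t\in I,\ Y\in K. \tag{3.3}$$

*Step 2: Smoothing.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. The map $g=g_0*\gamma$ is real-analytic and $1$-Lipschitz. Let $X(z)$ be the point with coordinates $(z,g(z))$. Its velocity component is $v(z)=z-g(z)$, and $F_t=\pi_t\circ X$ satisfies

$$JF_t(z)=(1+tJ)z+(1-tJ)g(z). \tag{3.4}$$

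Since $X=X_0*\gamma$, convexity and (3.3) give

$$F_t(\mathbb R^n)\subset\overline{\Omega}_t. \tag{3.5}$$

Moreover, if $Y\in K$ has coordinates $(z_Y,w_Y)$, then (3.3) and Jensen's inequality give

$$|g(z)-w_Y|^2\le\int|z+\zeta-z_Y|^2\gamma(\zeta)\,d\zeta+1+|Y|^2=|z-z_Y|^2+C_Y,$$

where $C_Y=n+1+|Y|^2$. That is,

$$q(X(z)-Y)\ge-C_Y\quad\text{for all } z\in\mathbb R^n,\ Y\in K. \tag{3.6}$$

*Step 3: Existence.* We show that $F_t(z)=y$ is solvable for each $y\in\Omega_t$. For $0<\epsilon\le1$, consider the regularized equation $JF_t(z)+\epsilon v(z)=Jy$. By (3.4), it reads

$$z=(1+\epsilon+tJ)^{-1}\bigl[Jy-(1-\epsilon-tJ)g(z)\bigr].$$

The right member is a contraction, since $(1-\epsilon)^2+t^2<(1+\epsilon)^2+t^2$. Let $z_\epsilon$ be its fixed point, and set $v_\epsilon=v(z_\epsilon)$. Since $J$ is skew-symmetric, for $Y=(x_Y,v_Y)\in K$ we have

$$\begin{aligned}
q(X(z_\epsilon)-Y)&=\langle J(F_t(z_\epsilon)-\pi_tY),\,v_\epsilon-v_Y\rangle\\
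&=\langle J(y-\pi_tY),\,v_\epsilon-v_Y\rangle-\epsilon\langle v_\epsilon,\,v_\epsilon-v_Y\rangle .
\end{aligned}$$

Therefore, by (3.6),

$$\langle J(\pi_tY-y),\,v_\epsilon-v_Y\rangle\le C_Y+\tfrac14|v_Y|^2 .$$

Now $\pi_tK=\Omega_t$ is a neighborhood of $y$. We can thus choose $2n$ points $Y$ for which the vectors $J(\pi_tY-y)$ are small positive and negative multiples of the coordinate vectors. It follows that $v_\epsilon$ is bounded as $\epsilon\to0$, and hence that $F_t(z_\epsilon)\to y$. Consequently $X(z_\epsilon)$ and $z_\epsilon$ are bounded, and any cluster point of $z_\epsilon$ solves $F_t(z)=y$.

*Step 4: Uniqueness.* Fix $t\in I$. The matrix $O=(1+tJ)^{-1}(1-tJ)$ is orthogonal, and by (3.4)

$$M:=(1+tJ)^{-1}JF_t=(\mathrm{id}+Og_0)*\gamma .$$

For a unit vector $e$, set $m(z)=\langle e,z+Og_0(z)\rangle$. Almost everywhere we have $|\nabla m-e|\le1$, that is, $|\nabla m|^2\le2\langle e,\nabla m\rangle$. Hence

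$$\langle e,DM(z)e\rangle=\bigl(\langle e,\nabla m\rangle*\gamma\bigr)(z)\ge\tfrac12\bigl(|\nabla m|^2*\gamma\bigr)(z).$$

If the last quantity vanished at some $z$, the Lipschitz function $m$ would be constant. The image of $F_t$ would then lie in a hyperplane, contrary to Step 3.

Thus $DM$ has positive definite symmetric part everywhere. It follows that $M$ is strictly monotone and that $F_t$ is an analytic diffeomorphism onto an open set. By Step 3 and (3.5), this open set lies between $\Omega_t$ and $\overline\Omega_t$. Since $\Omega_t$ is open and convex, it equals $\Omega_t$.

In particular, $F_0$ is an analytic diffeomorphism of $\mathbb R^n$. Define $\varphi=v\circ F_0^{-1}$. Then $f_t=F_t\circ F_0^{-1}$ is a diffeomorphism of $\mathbb R^n$ onto $\Omega_t$ for every $t\in I$, and its Jacobian determinant is positive by continuity in $t$. □

**Remark 3.2.** Several ingredients of this proof are classical. The coordinates $(z,w)$ are Minty's [16] for the monotone map $-J\varphi$, and Gluck and Warner [8] describe fibrations by great circles in terms of distance-decreasing maps in a similar way. Absorbing additive errors by orthogonal directions is a familiar device in Lipschitz extension. Step 3 is the argument of Brezis and Haraux [4].

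The view of the constraints as null half-spaces is borrowed from regular domains in Minkowski space [3]. For monotone extensions with control of a single projection, namely the domain, see [2]. What is needed here, and what the weights $c_a$ provide, is one graph with the prescribed image under every $\pi_t$ at once.

## 4. A divergence criterion for existence

Example 1.2 combines rotation with compression. In the plane, the amount of compression used there is the least that can open a vacuum.

**Theorem 4.1.** *Let $\varphi:\mathbb R^2\to\mathbb R^2$ be $C^1$ and shock-free on $I$. If $t\in I$ and*

$$\liminf_{|x|\to\infty}\ t\operatorname{div}\varphi(x)>-2, \tag{4.1}$$

*then $f_t$ is a homeomorphism of $\mathbb R^2$. In particular, this holds for all $t\in I$ if $\varphi$ is divergence-free.*

Example 1.2 shows that equality cannot be allowed in (4.1). The restriction to the plane is also essential. If $\varphi$ is the datum of that example, then $(z,x_3)\mapsto(\varphi(z),2x_3)$ is divergence-free and regular on $[0,\infty)$, and it has a vacuum at $t=1$.

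*Proof.* By Lemma 2.3, only surjectivity is at issue. Suppose that $\Omega_t\ne\mathbb R^2$, so that $\Omega_t$ lies in a half-plane by Theorem 2.1. Replace $\varphi$ by $t(\varphi-\varphi(0))$ and rotate the coordinates. We may then assume that $t=1$, that $\varphi(0)=0$, that $f_s$ is injective for $0\le s\le T$ with some $T>1$, and that

$$\varphi_1(x)<C-x_1\quad\text{for all }x\in\mathbb R^2. \tag{4.2}$$

We shall estimate the flux of $\varphi$ out of long trapezoids, for which two further inequalities are needed.

Choose $a>0$ with $(T-1)a>TC$, and let $H=\{x\mid x_1\ge a\}$. For $x\in H$, the first coordinate of $f_T(x)$ is negative, by (4.2). Hence $\varphi_1(x)<0$, and the particle starting at $x$ meets the vertical axis exactly once, before time $T$, at a point $(0,\eta(x))$. The origin is occupied by a particle at rest, so $\eta(x)\neq0$. Since $\eta$ is continuous and $H$ is connected, we may assume, after a reflection in the horizontal axis, that $\eta>0$. Then

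$$\det(x,\varphi(x))=-\eta(x)\varphi_1(x)>0\quad\text{for }x\in H. \tag{4.3}$$

Next, choose $0<\epsilon<1$ so that $\epsilon\|D\varphi\|<\frac12$ on the segment $S=[0,a]\times\{0\}$. We claim that

$$\varphi_1(a,-r)>-a/\epsilon\quad\text{for all } r>0. \tag{4.4}$$

The arc $f_\epsilon(S)$ is the graph of a function $k$ on an interval $[0,b]$, with $k(0)=0$ and $|k'|<1$. Consider the open set

$$G=\{y\mid 0<y_1\le b,\ y_2<k(y_1)\}\cup\{y\mid y_1>b\}.$$

Its boundary consists of this arc and the two rays $\{0\}\times(-\infty,0]$ and $\{b\}\times[k(b),\infty)$. The curve $\beta(r)=f_\epsilon(a,-r)$ starts at $(b,k(b))$ with $\beta_2'(0)<-|\beta_1'(0)|$, so it lies in $G$ for small $r>0$.

For $r>0$, this curve misses the arc by injectivity, and it misses the first ray because $\eta>0$. Suppose that it met the second ray. The vector $f_s(a,-r)-f_s(a,0)$, which is affine in $s$, would then equal $(0,-r)$ at $s=0$ and $(0,\rho)$ with $\rho\geq0$ at $s=\epsilon$. It would vanish for some $s\in(0,\epsilon]$, contradicting injectivity. Hence $\beta$ remains in $G$. In particular $\beta_1(r)>0$, which is (4.4).

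For $\lambda>1$ and $r>0$, let $Q\subset H$ be the trapezoid with vertices

$$(a,0),\quad(\lambda a,0),\quad(\lambda a,-\lambda r),\quad(a,-r).$$

Its area is $\frac12ar(\lambda^2-1)$. The outward flux of $\varphi$ through the top side does not depend on $r$. The flux through the left side is at most $ra/\epsilon$, by (4.4), and that through the right side is at most $\lambda r(C-\lambda a)$, by (4.2). The bottom side lies on a ray from the origin, and the outward flux density there is $-\det(x,\varphi(x))/|x|$, which is negative by (4.3). The divergence theorem now gives

$$\liminf_{|x|\to\infty}\operatorname{div}\varphi\ \le\ \limsup_{r\to\infty}\frac1{\operatorname{area}Q}\int_Q\operatorname{div}\varphi\,dx\ \le\ \frac{2(a/\epsilon+\lambda C-\lambda^2a)}{a(\lambda^2-1)} .$$

The right member tends to $-2$ as $\lambda\to\infty$, contradicting (4.1). □

In their solutions of the planar Markus–Yamabe problem, Fessler [7], Glutsyuk [9] and Gutierrez [10] proved that a $C^1$ map of $\mathbb R^2$ is injective if, at every point, the eigenvalues of its Jacobian have negative real parts. Combining this with Theorem 4.1 gives a global inverse function theorem which assumes neither properness nor a bound on the norm of the inverse Jacobian.

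**Corollary 4.2.** *Let $f:\mathbb R^2\to\mathbb R^2$ be $C^1$. If there is a $\delta>0$ such that the eigenvalues of $Df(x)$ have real parts at least $\delta$ for every $x$, then $f$ is a diffeomorphism onto $\mathbb R^2$.*

*Proof.* Take $\varphi=f-\mathrm{id}$. For $t\geq0$, the eigenvalues of $Df_t$ have real parts at least $1-t+t\delta$, which is positive on some interval $[0,T)$ with $T>1$. The theorem just quoted, applied to $-f_t$, shows that $\varphi$ is shock-free there. Since $\operatorname{div}\varphi\ge2\delta-2$, Theorem 4.1 applies to $f_1=f$. □

**Remark 4.3.** It is not enough that the eigenvalues stay away from the imaginary axis. Kantor [13] found a gradient map of the plane with Jacobian determinant $-1$ whose image is a half-plane; see also [1]. Its composition with a quarter turn has the constant eigenvalues $\pm1$.

## 5. Some results on collapse in higher dimensions

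We conclude by asking how small the cloud can become in $\mathbb R^n$, and how often.

**Theorem 5.1.** *Let $m=\lfloor n/2\rfloor$.*

(i) *If $n$ is odd and $\varphi$ is shock-free on $I$, then every $\Omega_t$ is unbounded. If $n$ is even and $t_0\in I\smallsetminus\{0\}$, then every nonempty open convex set is $\Omega_{t_0}$ for some real-analytic datum which is regular on $I$.*

(ii) *If $\varphi$ is $C^1$ and shock-free on $I$, then $\Omega_t$ has finite volume for at most $m$ values of $t\in I$.*

(iii) *For any distinct nonzero real numbers $t_1,\dots,t_m$, there is a real-analytic datum, regular on $\mathbb R$, for which $\Omega_{t_1},\dots,\Omega_{t_m}$ all have finite volume.*

*Proof.* (i) Suppose that $f_t$ is bounded, so that $t\ne0$, and choose $s\in I$ with $s/t>1$. Then $f_s=(1-s/t)\,\mathrm{id}+(s/t)f_t$ is a bounded perturbation of a negative multiple of the identity. Its degree on a large ball is $(-1)^n$, so $n$ is even by Lemma 2.3(a). For the second assertion, take $\Omega_t=\mathbb R^n$ for $t\neq t_0$ in Theorem 3.1.

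(ii) By Lemma 2.3(a), $\det Df_t\geq0$ for $t\in I$. Hence the polynomial

$$P_R(t)=\int_{|x|<R}\det(1+tD\varphi(x))\,dx,$$

which has degree at most $n$, satisfies $0\le P_R(t)\le\operatorname{vol}\Omega_t$ on $I$, by the area formula. Fix a norm on the space of such polynomials. Since $P_R(0)\to\infty$ as $R\to\infty$, we have $\|P_R\|\to\infty$.

Let $P\neq0$ be a cluster point of $P_R/\|P_R\|$. It is nonnegative on $I$ and vanishes whenever $\Omega_t$ has finite volume. Such a time is nonzero, hence interior to $I$, and is therefore a multiple zero of $P$. There are at most $m$ multiple zeros.

(iii) First let $n=2m$, and identify $\mathbb R^n$ with $\mathbb C^m$. Choose $d>0$ so that $|1/t_j-1/t_k|\ge2\sqrt d$ for $j\neq k$, and let $0<\epsilon\le d/m$. With $r_j=|z_j|^2$ and $\sigma=r_1+\dots+r_m$, define the real-analytic datum

$$\varphi_j(z)=\left(-\frac1{t_j}+i\sqrt{\epsilon\, e^{-\sigma}\,\frac{e^{r_j}-1}{r_j}}\right)z_j,\qquad j=1,\dots,m .$$

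Fix $t\ne0$. The map $f_t$ multiplies each $z_j$ by a nonzero complex number depending only on $r=(r_1,\dots,r_m)$. The squared moduli of its components are

$$R_j=t^2\bigl[d_jr_j+\epsilon(e^{r_j}-1)e^{-\sigma}\bigr],\qquad d_j=(1/t-1/t_j)^2 . \tag{5.1}$$

Consequently, $f_t$ is injective provided that $r\mapsto R$ is injective on the closed positive orthant. Polar coordinates and continuity also show that $\det Df_t=\det(\partial R/\partial r)$. Setting

$$p_j=d_j+\epsilon e^{r_j-\sigma},\qquad b_j=\epsilon(e^{r_j}-1)e^{-\sigma},$$

we have $\partial R_j/\partial r_l=t^2(p_j\delta_{jl}-b_j)$, and hence

$$\det Df_t=t^{2m}\Bigl(1-\sum_{j=1}^m\frac{b_j}{p_j}\Bigr)\prod_{j=1}^mp_j . \tag{5.2}$$

Let $k$ be an index for which $d_k$ is smallest. Then $d_j\geq d$ for $j\ne k$, so that

$$\frac{b_k}{p_k}\le1-e^{-r_k},\qquad \frac{b_j}{p_j}\le\frac\epsilon d\,e^{-r_k}\quad(j\neq k). \tag{5.3}$$

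Therefore $\sum b_j/p_j<1$, and the determinant (5.2) is positive.

To prove injectivity, fix $R$ and regard $\sigma$ in (5.1) as a free real parameter. Each equation then has a unique solution $r_j=\rho_j(\sigma)\geq0$, which is smooth in $\sigma$. The preimages of $R$ correspond to the zeros of the function $\sum\rho_j(\sigma)-\sigma$. At each zero, its derivative is $\sum b_j/p_j-1<0$, so there is at most one zero. Thus $\varphi$ is regular on $\mathbb R$.

If $t=t_k$, then $d_k=0$, so $p_k=\epsilon e^{r_k-\sigma}$ and the first inequality in (5.3) is an equality. Since $p_j\le d_j+d$, formula (5.2) gives

$$\det Df_{t_k}(z)\le C\epsilon\,e^{-|z|^2},$$

with $C$ independent of $z$ and $\epsilon$. Hence $\Omega_{t_k}$ has finite volume.

Finally, let $n=2m+1$, where we may assume that $m\geq1$. Adjoin a real coordinate $x_0$ with zero velocity, and replace $\epsilon$ by $\epsilon e^{-x_0^2}$. Each hyperplane $x_0=\text{const}$ is invariant, and the argument above applies on it. The datum is therefore regular on $\mathbb R$, and $\det Df_{t_k}\le C\epsilon\,e^{-x_0^2-|z|^2}$ is again integrable. □
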